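# A Density Threshold for the Identification of Bilinear and CANDECOMP/PARAFAC Models with a Generic Constant Modulus Factor

Claude

*Autonomous unpublished manuscript*

***Abstract*—A mixture of $F$ constant modulus (CM) sources observed for $N$ samples is a product $\mathbf X=\mathbf A\mathbf B^T$ in which the entries of $\mathbf A$ have unit modulus. The standard uniqueness conditions for this model assume that the mixing matrix $\mathbf B$ has full column rank. We remove that assumption for sources with generic phases. Let $\mathbf B$ be any matrix with nonzero columns, and let $\rho$ be the largest ratio of size to rank among its sets of columns. If $\rho\ge2$, no sample size gives uniqueness. If $\rho<2$, put $N_0=(2F-\rho)/(2-\rho)$. We prove that the decomposition is locally unique if and only if $N\ge N_0$, and that it is globally unique for $N>5N_0$. When $\mathbf B$ is also generic, global uniqueness holds for all $N>N_0$. In particular, $K$ sensors identify both the channels and the waveforms of up to $2K-1$ sources. These results give a necessary and sufficient uniqueness condition for CANDECOMP/PARAFAC (CP) models with one sufficiently long, generic CM factor and arbitrary other factors. We also prove generic uniqueness for CM-constrained CP models with no full column rank factor, at ranks that the parameter count rules out for unconstrained CP.**

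***Index Terms*—CANDECOMP, constant modulus, identifiability, matroid, PARAFAC, underdetermined mixtures, uniqueness.**

## I. Introduction

A matrix has many low-rank factorizations, and blind source separation relies on structure to single one out. In communications, a common structure is the constant envelope of phase- and frequency-modulated signals. If $K$ sensors record $N$ samples of $F$ such signals, the noiseless data are

$$\mathbf X=\mathbf A\mathbf B^T,\qquad |a_{nf}|=1, \tag{1}$$

where the $N\times F$ matrix $\mathbf A$ holds the waveforms and the $K\times F$ matrix $\mathbf B$ holds the channels. Both are unknown.

Jiang and Sidiropoulos [1] used Kruskal's Permutation Lemma [2] to characterize uniqueness of (1) when $\mathbf B$ has full column rank. Their Condition C requires that no combination of two or more columns of $\mathbf A$ have constant modulus (CM). They found a parallel condition for CANDECOMP/PARAFAC (CP) models with a full column rank factor, and left open the treatment of CM constraints without that assumption.

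Work on sample size has also centered on full column rank mixing. A count of equations in [3] suggests that about $2F$ samples suffice, and almost sure uniqueness with about $F^2$ samples is proved in [4]. Local and global conditions, and their relation to the Fisher information, are studied in [5]. The theory of structured factorizations in [6] likewise takes the mixing matrix to have full column rank. With more sources than sensors, independent component analysis can identify $\mathbf B$ from the distribution of the data [7], while phase unmixing [8] seeks the waveforms when $\mathbf B$ is known. Neither addresses exact recovery of both factors from a finite record.

Full column rank is not the natural limit for (1). Each sample supplies $2K$ real numbers and introduces only $F$ unknown phases, which leaves room for $F=2K-1$. The difficulty is that, for $F>K$, the data no longer reveal the column space of $\mathbf A$.

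We show that one invariant of $\mathbf B$ governs the problem. Let $r(S)$ be the rank of the columns indexed by $S$, and define

$$\rho=\max_{S\neq\emptyset}\frac{|S|}{r(S)},\qquad N_0=\frac{2F-\rho}{2-\rho}, \tag{2}$$

with $N_0=\infty$ if $\rho\ge2$. The *density* $\rho$ can be found with polynomially many rank computations by matroid partitioning [9]. For generic $\mathbf A$ we prove the following.

1. For every $\mathbf B$ with nonzero columns, local uniqueness holds exactly when $N\ge N_0$ (Theorem 1).
2. For every such $\mathbf B$, global uniqueness holds when $N>5N_0$ (Theorem 2).
3. For generic $\mathbf B$, global uniqueness holds when $N>N_0$ (Theorem 3).

Thus $\rho<2$ is necessary and sufficient for a channel to be identifiable from finitely many generic samples. Corollary 1 and Theorem 4 carry the theory over to CP.

Several tools come from elsewhere. Theorem 1 combines the cyclic ordering theorem of van den Heuvel and Thomassé [10] with a degeneration in the spirit of [11]. Theorem 2 uses the Kneser theorem for codes of Mirandola and Zémor [12]. Theorem 3 follows the contact locus method of [13], [14], with a new argument to control the contact locus. The splitting in Theorem 4 is modeled on [15]. Related geometry appears in work on sums of discs [16] and on amoebas of linear spaces [17], where the count $2r(S)-1$ also arises.

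Section II states the problem, and Section III presents the tools. Section IV contains the main results. Examples and CP models are discussed in Section V, and Section VI concludes. The Appendix proves a CM counterpart of the Permutation Lemma.

### A. Notation

$\mathbb T$ is the unit circle. The symbols $*$, $\otimes$ and $\odot$ denote the entrywise, tensor and Khatri–Rao products. A bar denotes conjugation, and $\mathbf A^-$ is the entrywise inverse of $\mathbf A$. The $f$th column of $\mathbf A$ is $\mathbf a_f$, and $\mathbf A_S$ collects the columns in $S$. The valuation of a series in $z$ is its least exponent.

Dimensions of sets are real; dimensions of complex linear spaces are complex. *Generic* means outside a semialgebraic set of lower dimension. A generic property holds with probability one under any distribution with a density. We use standard facts about semialgebraic sets [18]: the fiber dimension formula, decomposition into analytic cells, and the existence of selections that are analytic on a dense open set.

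## II. CM Model and Problem Statement

Throughout, $F\ge2$ and $\mathbf B$ has no zero column. Let

$$\Phi:\mathbb T^{N\times F}\times\mathbb C^{K\times F}\to\mathbb C^{N\times K},\qquad \Phi(\mathbf A,\mathbf B)=\mathbf A\mathbf B^T .$$

The pairs $(\mathbf A\mathbf\Pi\mathbf\Lambda,\mathbf B\mathbf\Pi\mathbf\Lambda^{-1})$, with $\mathbf\Pi$ a permutation matrix and $\mathbf\Lambda$ diagonal and unitary, are *equivalent* to $(\mathbf A,\mathbf B)$.

The decomposition is *unique* if every $(\mathbf A',\mathbf B')$ with the same image is equivalent to it. No rank or genericity assumption is placed on the competitor. It may have zero columns, so uniqueness also identifies the number of sources.

The decomposition is *locally unique* if the same holds for all nearby competitors. It is *regular* if the kernel of $d\Phi$ consists only of the $F$ phase rotations. Regularity implies local uniqueness, since $\Phi$ becomes an immersion once the first row of $\mathbf A$ is fixed.

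We will use two consequences of (2). First, $N_0\ge2F-1$. Second,

$$N\ge N_0\iff (N-1)|S|\le 2(N-F)\,r(S)\quad\text{for all }S. \tag{3}$$

## III. Roadmap of Uniqueness Results

The samples lie on the set $\mathbf B\mathbb T^F$, a sum of $F$ circles. A competitor $\mathbf B'$ fits the data only if they also lie on $\mathbf B'\mathbb T^F$. The next lemma plays the role that Kruskal's lemma plays in [1]. It says that a full-dimensional overlap forces equality up to permutation and scaling, and that few matrices achieve a large overlap.

*Lemma 1:* Suppose $\rho<2$. Let $G\subseteq\mathbb T^F$ be the open set on which $\mathbf a\mapsto\mathbf B\mathbf a$ has injective differential. For $\mathbf B'\in\mathbb C^{K\times F}$ without zero columns, put

$$Y(\mathbf B')=\{\mathbf a\in G:\ \mathbf B\mathbf a\in\mathbf B'\mathbb T^F\}.$$

(i) If $\dim Y(\mathbf B')=F$, then $\mathbf B'=\mathbf B\mathbf\Pi\mathbf\Lambda$. Moreover, for generic $\mathbf a\in G$, the only $\mathbf a'\in\mathbb T^F$ with $\mathbf B\mathbf a'=\mathbf B\mathbf a$ is $\mathbf a$.

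(ii) If $K\le F$ and $e\ge1$, the matrices $\mathbf B'$ with $\dim Y(\mathbf B')=F-e$ form a set of dimension at most $F+5eN_0$.

The proof is in the Appendix.

For generic $\mathbf B$ we take a second route, showing that a competitor must satisfy $\mathrm{Span}(\mathbf A')=\mathrm{Span}(\mathbf A)$. That reduces the question to Condition C of [1], for which an elementary count suffices.

*Lemma 2:* If $N\ge2F$ and $\mathbf A$ is generic, every vector of $\mathbb T^N$ in $\mathrm{Span}(\mathbf A)$ is a multiple of a column of $\mathbf A$.

*Proof:* If $\mathbf w\in\mathbb C^F$ has at least two nonzero entries, then $|\mathbf w^T\mathbf a|^2$ is a nonconstant analytic function on $\mathbb T^F$. Hence the pairs $(\mathbf w,\mathbf A)$ with such a $\mathbf w$ and with $\mathbf A\mathbf w\in\mathbb T^N$ have dimension at most $2F+N(F-1)$. The phase of $\mathbf w$ is free, so the matrices $\mathbf A$ that occur have dimension at most $2F-1+N(F-1)<NF$. □

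The local analysis uses the following result, stated for equal weights.

*Cyclic Ordering Theorem* [10, Th. 2.1 and Cor. 2.2]: Let $1\le\omega\le D$ be integers and let $S$ index nonzero columns. Give each $f\in S$ an arc of $\omega$ consecutive residues modulo $D$, and let $Z_k$ be the set of columns whose arc contains $k$.

(a) If $\omega|T|\le D\,r(T)$ for all $T\subseteq S$, the arcs can be chosen so that every $Z_k$ is linearly independent.

(b) If $\omega|T|\ge D\,(r(S)-r(S\setminus T))$ for all $T\subseteq S$, they can be chosen so that every $Z_k$ has rank $r(S)$.

## IV. Main Results

### A. The Exact Threshold for Local Uniqueness

*Theorem 1:* Fix any $\mathbf B$ with nonzero columns, and let $\mathbf A$ be generic. If $N\ge N_0$, then $(\mathbf A,\mathbf B)$ is regular, and hence locally unique. If $N<N_0$, it is not locally unique.

Suppose for now that $N\ge2F-1$. Put $m=N-F$ and $\omega=N-1$, so that $2\le\omega\le2m$. The differential of $\Phi$ is

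$$(\mathbf\Theta,\mathbf D)\mapsto i(\mathbf\Theta*\mathbf A)\mathbf B^T+\mathbf A\mathbf D^T,$$

with $\mathbf\Theta$ real. To eliminate $\mathbf D$, write $[\cdot]$ for classes modulo $\mathrm{Span}(\mathbf A)$ and define the real-linear map

$$L_S(\mathbf\Theta)=\sum_{f\in S}[\boldsymbol\theta_f*\mathbf a_f]\otimes\mathbf b_f\ \in\ \big(\mathbb C^N/\mathrm{Span}(\mathbf A)\big)\otimes\mathrm{Span}(\mathbf B_S).$$

It annihilates every $\mathbf\Theta$ with constant columns. For $\mathbf A$ of full column rank, regularity means that $L_{\{1,\dots,F\}}$ has rank $\omega F$.

*Lemma 3:* Let $\psi_1,\dots,\psi_F$ be integers. Give column $f$ the arc $[\psi_f,\psi_f+\omega)$ modulo $2m$, and define $Z_k$ as above. For generic $\mathbf A$,

$$\operatorname{rank}L_S\ \ge\ \sum_{x=0}^{m-1}\big[r(S\cap Z_{2x})+r(S\cap Z_{2x+\omega})\big]. \tag{4}$$

*Proof: Step 1 (complexification).* The real rank of a complex matrix acting on real vectors is the complex rank of that matrix stacked on its conjugate. On $\mathbb T$, conjugation is inversion. So $\operatorname{rank}L_S$ is the complex rank of

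$$\mathbf\Theta\mapsto\Big(\sum_{f\in S}[\boldsymbol\theta_f*\mathbf a_f]\otimes\mathbf b_f,\ \ \sum_{f\in S}[\boldsymbol\theta_f*\mathbf a_f^-]\otimes\bar{\mathbf b}_f\Big), \tag{5}$$

where the second class is taken modulo $\mathrm{Span}(\mathbf A^-)$. We call the two quotients the $+$ side and the $-$ side.

The torus $\mathbb T^{N\times F}$ is Zariski dense in $\mathbb C^{N\times F}$. It therefore suffices to prove the bound for (5) at one matrix $\mathbf A$ over an extension field of $\mathbb C$, with $\mathbf A$ and $\mathbf A^-$ of full column rank. We use Laurent series in $z^{1/2}$.

*Step 2 (choice of $\mathbf A$).* Place $m$ *free* positions, labeled $0,\dots,m-1$, around a circle. For each $f$, insert a further position $p_f$ between the free positions labeled $\lceil\psi_f/2\rceil-1$ and $\lceil\psi_f/2\rceil$ modulo $m$. The resulting $N$ distinct positions index the samples by $\mathbb Z/N\mathbb Z$. Set

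$$a_{nf}=c_{nf}\,z^{((n-p_f)\bmod N)-\kappa_f},$$

where the $c_{nf}$ are generic complex numbers. The half-integers $\kappa_f$, chosen below, do not affect the column spaces.

On the $+$ side we eliminate the pivot rows $p_g$, so the coordinates are the free positions. On the $-$ side we eliminate the pivot rows $p_g-1$, so the coordinates are the predecessors of the free positions. Step 3 shows that both eliminations are possible. Each coordinate inherits the label $x$ of its free position.

Say that $f$ *owns* the $+$ coordinate $x$ if $f\in Z_{2x}$, and the $-$ coordinate $x$ if $f\in Z_{2x+\omega}$. Let $\ell$ and $\ell'$ count the even integers in $[\psi_f,\psi_f+\omega)$ and in $[\psi_f-\omega,\psi_f)$. Then $1\le\ell,\ell'\le m$ and $\ell+\ell'=\omega$. Column $f$ owns the first $\ell$ coordinates after $p_f$ on the $+$ side and the last $\ell'$ before $p_f$ on the $-$ side.

Fix $f$, and number the samples $0,\dots,N-1$ starting from $p_f=0$. Let $u$ be the largest index of an owned $+$ coordinate and $w$ the smallest index of an owned $-$ coordinate. Put $\kappa_f=(u+w)/2$. Among the $g\ne f$, let $k_+$ satisfy $p_g\le u$ and let $k_-$ satisfy $p_g>w$. Then $u+1=\ell+k_++1$ and $N-w=\ell'+k_-+1$, whence

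$$u-w+1=k_++k_-+1. \tag{6}$$

*Step 3 (leading terms).* Let $E_f$ be the space of pairs $([\boldsymbol\theta*\mathbf a_f],[\boldsymbol\theta*\mathbf a_f^-])$. We claim that every nonconstant $\boldsymbol\theta$ gives a nonzero pair whose least valuation occurs only at coordinates owned by $f$.

Write $\gamma_{ng}=c_{ng}/c_{nf}$. Divide row $n$ of $\mathbf A$ by $a_{nf}$, multiply row $n$ of $\mathbf A^-$ by $a_{nf}$, and rescale the columns. Column $f$ becomes all ones on both sides. Column $g\neq f$ becomes

$$+:\ \begin{cases}\gamma_{ng},&n\ge p_g\\ \gamma_{ng}z^N,&n<p_g\end{cases}\qquad\qquad -:\ \begin{cases}\gamma_{ng}^{-1}z^N,&n\ge p_g\\ \gamma_{ng}^{-1},&n<p_g.\end{cases}$$

At $z=0$, both pivot blocks are triangular with nonzero diagonal. They are thus invertible over the ring of power series.

Subtract a constant vector from $\boldsymbol\theta$ and scale it, so that its entries are power series and its value at $z=0$ is nonconstant. After elimination, the $+$ coordinate at index $n$ is $a_{nf}\eta_n$, and the $-$ coordinate is $\eta'_n/a_{nf}$, where $\eta_n$ and $\eta_n'$ are power series. The prefactors have valuations $n-\kappa_f$ and $\kappa_f-n$. These are at most $(u-w)/2$ at owned coordinates and strictly larger at all others. So it suffices to show that some owned $\eta_n$ or $\eta'_n$ is nonzero at $z=0$.

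Suppose not. Then, at $z=0$, there are scalars $x_g,y_g$ such that

$$\theta_n=x_f+\sum_{g\ne f:\,p_g\le n}x_g\gamma_{ng}\quad(n\le u),\qquad \theta_n=y_f+\sum_{g\neq f:\,p_g>n}y_g\gamma_{ng}^{-1}\quad(n\ge w). \tag{7}$$

Subtract the two expressions for $w\le n\le u$. By (6), this gives a square homogeneous system in $x_f-y_f$, the $k_+$ unknowns $x_g$, and the $k_-$ unknowns $y_g$.

Each $\gamma_{ng}$ occurs in just one entry of this system, so distinct nonzero terms of its determinant are distinct monomials. A nonzero term exists. Match the $x_g$ with the $j$th largest pivot to row $u-j+1$, which is at least $p_g$. Match the $y_g$ with the $j$th smallest pivot to row $w+j-1$, which is less than $p_g$. Match $x_f-y_f$ to the remaining row.

The system is therefore nonsingular. By (7), $\boldsymbol\theta$ is constant at $z=0$, a contradiction. This proves the claim.

*Step 4 (conclusion).* By the claim, $E_f$ has dimension $\omega$ and projects isomorphically onto its $\omega$ owned coordinates. Also by the claim, the preimages of the unit vectors reduce to those unit vectors at $z=0$. Tensor their $+$ parts with $\mathbf b_f$ and their $-$ parts with $\bar{\mathbf b}_f$, for all $f\in S$. The resulting vectors lie in the range of (5). Their values at $z=0$ span a space whose dimension is the right side of (4). Setting $z=0$ cannot increase rank. □

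*Proof of Theorem 1:* If $N\ge N_0$, then (3) and part (a) of the Cyclic Ordering Theorem provide arcs with every $Z_k$ independent. For $S=\{1,\dots,F\}$, the right side of (4) counts each column once per owned coordinate, so it equals $\omega F$. This proves regularity.

Next let $2F-1\le N<N_0$, so that $\omega\rho>2m$. Choose $S$ with $|S|=\rho\,r(S)>0$. For $T\subseteq S$ we have $|T|\ge\rho\,(r(S)-r(S\setminus T))$. Part (b) and Lemma 3 then show that $L_S$ is onto.

Now vary $\mathbf A_S$, and add arbitrary vectors of $\mathrm{Span}(\mathbf B_S)$ to all $F$ columns of $\mathbf B$. On this family, $\Phi$ takes values in $\mathbf X+\mathbb C^N\otimes\mathrm{Span}(\mathbf B_S)$ and is a submersion at $(\mathbf A,\mathbf B)$. The fiber has local dimension

$$N|S|+2r(S)F-2r(S)N=|S|+\omega|S|-2m\,r(S)>|S|.$$

The equivalent pairs in the family have dimension only $|S|$. Local uniqueness fails.

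If $F\le N<2F-1$, consider $(\mathbf A',\mathbf M)\mapsto\mathbf A'\mathbf M^T$ for invertible $F\times F$ matrices $\mathbf M$. The rank of its differential does not depend on $\mathbf M$, so it is constant near $(\mathbf A,\mathbf I)$. The fiber there has dimension at least $F(2F-N)>F$, and on it $\mathbf A'$ determines $\mathbf M$. The pairs $(\mathbf A',\mathbf B\mathbf M)$ violate local uniqueness.

Finally, if $N<F$, add any small null vector of $\mathbf A$ to a column of $\mathbf B^T$. □

### B. Global Uniqueness for Every Mixing Matrix

*Theorem 2:* Fix any $\mathbf B$ with nonzero columns and $\rho<2$. If $N>5N_0$, then $(\mathbf A,\mathbf B)$ is unique for generic $\mathbf A$.

*Proof:* Projecting the columns of a competitor $\mathbf B'$ onto $\mathrm{Span}(\mathbf B)$ gives another competitor with the same $\mathbf A'$. Once $\mathbf A'=\mathbf A\mathbf\Pi\mathbf\Lambda$ is known, $\mathbf B'$ is determined by $\mathbf X$. So we may assume that $\mathbf B$ has rank $K\le F$.

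We may also assume that an inequivalent competitor has no zero column. Otherwise, split a nonzero term into equal parts to replace the zero terms. The result has proportional columns, which $\mathbf B$ does not, so it is still inequivalent.

By Theorem 1, a nonzero change in the phases of one row of a generic $\mathbf A$ changes $\mathbf X$ to first order. Hence all rows of a generic $\mathbf A$ lie in $G$. They then lie in $Y(\mathbf B')$ for every competitor $\mathbf B'$.

Let $\dim Y(\mathbf B')=F-e$. If $e=0$, Lemma 1(i) shows that the competitor is equivalent. For $e\ge1$, Lemma 1(ii) bounds the dimension of the possible pairs $(\mathbf A,\mathbf B')$ by $F+5eN_0+N(F-e)$. The $F$ column phases of $\mathbf B'$ are free. So the matrices $\mathbf A$ that occur have dimension at most $NF-e(N-5N_0)<NF$. □

### C. Global Uniqueness for a Generic Mixing Matrix

For generic $\mathbf B$ we have $\rho=\max(1,F/K)$. Lemma 2 covers $K\ge F$, where $N_0=2F-1$.

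*Theorem 3:* Let $K\le F<2K$. A generic pair $(\mathbf A,\mathbf B)$ is unique whenever

$$N>N_0=\frac{F(2K-1)}{2K-F}. \tag{8}$$

Let $\mathbf H$ be an $N\times K$ matrix with rows $\mathbf h_n^T$. Call $(\mathbf a,\mathbf b)\in\mathbb T^N\times\mathbb C^K$ a *contact pair* of $\mathbf H$ if

$$\sum_na_n\mathbf h_n=\mathbf 0,\qquad a_n\mathbf h_n^T\mathbf b\in\mathbb R\quad\text{for all }n. \tag{9}$$

The functional $\operatorname{Re}\operatorname{tr}(\mathbf H^T\,\cdot\,)$ annihilates the range of $d\Phi$ at $(\mathbf A,\mathbf B)$ exactly when every $(\mathbf a_f,\mathbf b_f)$ is a contact pair.

*Lemma 4:* Suppose $\mathbf H$ has rank $k\ge1$ and every $k$ of its rows are independent. Up to phase, only finitely many $\mathbf a$ occur in contact pairs with $\mathbf H\mathbf b\neq\mathbf 0$.

*Proof:* Normalize $a_1=1$. Each such pair solves the algebraic system

$$\sum_na_n\mathbf h_n=\mathbf 0,\quad \sum_na_n^{-1}\bar{\mathbf h}_n=\mathbf 0,\quad \xi'_n=a_n^2\xi_n,\quad \boldsymbol\xi=\mathbf H\mathbf b\ne\mathbf 0,\quad\boldsymbol\xi'=\bar{\mathbf H}\mathbf b'$$

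with $\mathbf b'=\bar{\mathbf b}$. Suppose some coordinate $a_{n_0}$ takes infinitely many values. By Chevalley's theorem, it takes all but finitely many values on the complex solutions. The system then has a solution with $a_{n_0}=z$ over the algebraically closed field of Puiseux series.

Write $v$ for the valuation, and put $\mu=\min v(\xi_n)$ and $\mu'=\min v(\xi_n')$. The leading coefficient of $\boldsymbol\xi$ is a nonzero vector in $\mathrm{Span}(\mathbf H)$, so it has at most $k-1$ zeros. Thus $v(\xi_n)=\mu$ for all but at most $k-1$ indices, and likewise for $\boldsymbol\xi'$.

The leading terms of $\sum a_n\mathbf h_n=\mathbf 0$ form a dependence among the rows of $\mathbf H$. So $\min v(a_n)$ is attained at least $k+1$ times. At one of these indices $v(\xi_n)=\mu$, giving $2\min v(a_n)\ge\mu'-\mu$.

The second equation shows in the same way that $2\max v(a_n)\le\mu'-\mu$. All $v(a_n)$ are therefore equal. This contradicts $a_1=1$ and $a_{n_0}=z$. □

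*Proof of Theorem 3:* Let $U$ be the set of points $p=(\mathbf A,\mathbf B)$ at which $d\Phi$ has maximal rank. Let $\Omega(p)$ be the real space of matrices $\mathbf H$ that annihilate its range. By (8), the rank is at most $NF+2KF-F<2NK$, so $\Omega(p)\ne0$.

The orthogonal projector $P(p)$ onto $\Omega(p)$ is given by a single rational formula on $U$. Consider $\mathbf H=P(p)\mathbf H_0$ as a function of $(p,\mathbf H_0)$. Each minor of $\mathbf H$ vanishes either identically or almost nowhere.

Permuting the samples is a symmetry of this construction. Hence the generic rank of a set of rows of $\mathbf H$ depends only on its size. This is the hypothesis of Lemma 4. Some $\mathbf H\mathbf b_f$ is nonzero, because the columns of $\mathbf B$ span $\mathbb C^K$. By symmetry among the sources, generically all are nonzero.

Suppose the theorem fails. Then an open set $V\subseteq U$ carries a smooth map $\sigma$ that selects an inequivalent competitor. Differentiating $\Phi\circ\sigma=\Phi$ shows that the range of $d\Phi$ at $p$ is contained in its range at $\sigma(p)$. The former has maximal dimension, so $\Omega(\sigma(p))=\Omega(p)$.

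Fix a generic $(\mathbf A,\mathbf B)\in V$ and an $\mathbf H\in\Omega(\mathbf A,\mathbf B)$ with the two properties just established. For real $\mathbf s$ near the all-ones vector, put $(\mathbf A',\mathbf B')=\sigma(\mathbf A,\mathbf B\operatorname{diag}(\mathbf s))$. Real scaling preserves (9), so every $(\mathbf a'_g,\mathbf b'_g)$ is a contact pair of this same $\mathbf H$. Moreover,

$$\mathbf A\operatorname{diag}(\mathbf s)(\mathbf H\mathbf B)^T=\mathbf A'(\mathbf H\mathbf B')^T .$$

The columns of the left side thus lie in the span $W$ of those $\mathbf a'_g$ with $\mathbf H\mathbf b'_g\ne\mathbf 0$. By Lemma 4, only finitely many spaces $W$ occur as $\mathbf s$ varies.

If such a $W$ omits some $\mathbf a_f$, the vectors $\mathbf s$ compatible with it lie in a proper subspace of $\mathbb R^F$, because $\mathbf H\mathbf b_f\ne\mathbf 0$. Choose $\mathbf s$ outside these subspaces. Then $\mathrm{Span}(\mathbf A')=\mathrm{Span}(\mathbf A)$. Lemma 2 makes the competitor equivalent, a contradiction. □

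## V. Discussion

### A. Examples

For a generic channel with $F=3K/2$, the threshold is $N_0=4F-3$. At the maximal load $F=2K-1$, it is $N_0=F^2$. For any family of channels with $\rho$ bounded away from 2, the number of samples needed grows linearly in $F$.

Rank and Kruskal rank do not decide identifiability. Consider

$$\mathbf B_1=\begin{bmatrix}1&0&0&0&1&0\\0&1&0&0&1&0\\0&0&1&0&0&1\\0&0&0&1&0&-1\end{bmatrix},\qquad \mathbf B_2=\begin{bmatrix}1&0&0&0&1&1\\0&1&0&0&1&-1\\0&0&1&0&0&0\\0&0&0&1&0&0\end{bmatrix}.$$

Both have rank 4 and Kruskal rank 2. The first has $\rho=3/2$ and $N_0=21$. The second has four columns in a plane, so $\rho=2$ and no number of generic samples suffices. As in the CP examples of [1], the placement of zeros matters. Here its effect on identifiability is captured entirely by $\rho$.

### B. CP Models with a Long CM Mode

Let $x_{njk}=\sum_fa_{nf}b_{jf}c_{kf}$, where $\mathbf A\in\mathbb T^{N\times F}$, $\mathbf B$ is $J\times F$ and $\mathbf C$ is $K\times F$. This is (1) with mixing matrix $\mathbf B\odot\mathbf C$. We call the decomposition unique if every $F$-term decomposition with a CM first factor has the same rank-one terms.

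*Corollary 1:* Fix any $\mathbf B$ and $\mathbf C$ with nonzero columns. Compute $\rho$ and $N_0$ from $\mathbf B\odot\mathbf C$, and let $\mathbf A$ be generic. If $\rho<2$, the CP decomposition is unique for all $N>5N_0$. If $\rho\ge2$, it is not unique for any $N\ge3$, even when $\mathbf B$ and $\mathbf C$ are known.

*Proof:* The first claim follows from Theorem 2. For the second, take $S\ne\emptyset$ with $|S|\ge2r(S)$. Consider the map $\mathbf a\mapsto(\mathbf B\odot\mathbf C)_S\,\mathbf a$ from $\mathbb T^S$ to a space of real dimension $2r(S)$.

If its generic rank is below $|S|$, its generic fiber is infinite. Otherwise $|S|=2r(S)$, and a generic point maps to a regular value. The map is not onto, so its degree modulo 2 is zero, and the fiber has an even number of points.

In both cases the first row of $\mathbf A$ can be changed without changing the data. The ratios $a_{2f}/a_{3f}$ are distinct, so no permutation or scaling accounts for the change. □

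The same proof applies to any number of modes. It is also unaffected by further constraints on $\mathbf B$ and $\mathbf C$, including CM constraints. For generic $\mathbf B$ and $\mathbf C$, any $\min(F,JK)$ columns of $\mathbf B\odot\mathbf C$ are independent, since rank-one matrices form an irreducible set that spans $\mathbb C^{JK}$. The condition then reads $F\le2JK-1$. Unconstrained uniqueness requires $F\le JK$ [1, Sec. III].

### C. CP Models with No Full Column Rank Factor

Using the Khatri–Rao structure allows $N<F$. Call $(n,J,K;R)$ *nondefective* if the tangent spaces at $R$ generic complex rank-one $n\times J\times K$ arrays are linearly independent. Each has dimension $n+J+K-2$. For $J,K\ge2$, nondefectivity forces $R<JK$.

*Theorem 4:* Let $J,K\ge2$, and let $(n,J,K;R)$ be nondefective. If

$$F\le2R,\qquad N\ge2n+1+\left\lceil\frac{R}{JK-R}\right\rceil,$$

then a generic $N\times J\times K$ CP decomposition with a CM first factor is unique.

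*Proof:* Put $M=JK$ and $d=J+K-1$. Let $\mathbf y_f=\mathbf b_f\otimes\mathbf c_f$, and let $T_f$ be the $d$-dimensional tangent space to the rank-one matrices at $\mathbf y_f$.

We first show that, with any number $N'\ge N-1$ of samples, the tangent spaces to the CM rank-one terms are generically independent. As in Lemma 3, we complexify. The $f$th tangent space then has dimension $N'+2d-1$ and is spanned by

$$(\mathbf a_f\otimes T_f,\ 0),\qquad(0,\ \mathbf a_f^-\otimes\bar T_f),\qquad(a_{if}\,\mathbf e_i\otimes\mathbf y_f,\ -a_{if}^{-1}\,\mathbf e_i\otimes\bar{\mathbf y}_f)\quad(1\le i\le N'). \tag{10}$$

Split the columns into two groups of size at most $R$. Split the samples into two blocks of size $n$ and at least $R/(M-R)$ extra samples. Assign each column to one extra sample, with at most $2M-F$ columns assigned to each.

For $f$ in the first group, set $a_{if}=\alpha_{if}\epsilon^{-2}$ on the first block and $a_{if}=\epsilon^2/\beta_{if}$ on the second, with $\alpha$ and $\beta$ generic. Exchange the blocks for the second group. On an extra sample, set $a_{if}=1$ for the assigned columns. Divide the other columns as evenly as possible between $a_{if}=\epsilon^{-1}$ and $a_{if}=\epsilon$.

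As $\epsilon\to0$, the space (10) tends to the direct sum of the following:

- an unconstrained $n\times J\times K$ tangent space on the $+$ side of one block, and another on the $-$ side of the other block;
- the line through $(\mathbf e_i\otimes\mathbf y_f,0)$ for each extra sample with $a_{if}\in\{\epsilon^{-1},1\}$;
- the line through $(0,\mathbf e_i\otimes\bar{\mathbf y}_f)$ for each extra sample with $a_{if}\in\{\epsilon,1\}$.

To obtain both lines at the assigned sample, subtract from $(\mathbf a_f\otimes\mathbf y_f,0)$ the generators of the third kind for which $a_{if}\to\infty$. The other limits follow by rescaling generators, and the dimensions add up to $N'+2d-1$.

Each side of a block receives at most $R$ generic tangent spaces. Each side of an extra sample receives at most $M$ generic rank-one matrices. The limit spaces are therefore independent, and so are the generic spaces (10).

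Now suppose uniqueness fails on an open set, and select a competitor smoothly. Zero terms can be removed by splitting, as in Theorem 2. The map from $F$-tuples of terms to their sum is generically an immersion, so the selection is a local diffeomorphism on tuples of terms. We may thus take both decompositions to be generic.

Vary only the last row of $\mathbf A$. The first $N-1$ slices of the data stay fixed, and they determine the competitor's terms on those slices locally. So $\mathbf B'\odot\mathbf C'$ stays fixed up to column phases. Hence $Y(\mathbf B'\odot\mathbf C')$ has dimension $F$. Since $F<2M$, Lemma 1(i) applies and makes the competitor equivalent, a contradiction. □

Lickteig [19] proved that $(n,n,n;R)$ is nondefective for $n\ge4$ and $R\le n^3/(3n-2)$. For $n\geq 4$, a generic $(2n+2)\times n\times n$ model with a CM first factor is therefore unique for

$$F\le2\left\lfloor\frac{n^3}{3n-2}\right\rfloor\sim\frac23n^2 .$$

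This is asymptotically optimal, by the parameter count $F(N+2d-1)\le2NJK$. Without the constraint, the corresponding count gives $F\le n(n+1)/2$.

For a $22\times10\times10$ array, Kruskal's condition reaches 20 components, and unconstrained generic uniqueness is impossible beyond 55. Theorem 4 gives 70, against a counting bound of 74.

## VI. Conclusions

For CM sources with generic phases, the full column rank assumption of [1] can be replaced by the necessary and sufficient condition $\rho<2$. For every mixing matrix with nonzero columns, $N_0$ is the exact threshold for local uniqueness and determines the global threshold within a factor of five. For generic mixing matrices, it is also the global threshold.

Two cases of global uniqueness remain undecided: the single value $N=N_0$ for generic $\mathbf B$, and the range $N_0\le N\le5N_0$ for arbitrary $\mathbf B$. We conjecture that $N>N_0$ suffices for every $\mathbf B$. The results concern noiseless identifiability. They do not cover finite alphabets and do not provide a separation algorithm.

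## Appendix
## A Permutation Lemma for CM Mixtures

For a subspace $\mathcal C\subseteq\mathbb R^E$, let $\mathcal C^2$ be the span of all entrywise products of two of its elements. We use the following consequence of [12, Lemma 2.10 and Th. 3.3].

*Kneser's Theorem for Codes:* If $\mathcal C$ contains the all-ones vector $\mathbf 1$, then $E$ has a partition into blocks $D_i$ such that the projections $\mathcal C_i$ of $\mathcal C$ onto these blocks satisfy $\mathcal C^2=\bigoplus_i\mathcal C_i^2$ and $\dim\mathcal C_i^2\ge2\dim\mathcal C_i-1$.

The main step is to bound the number of linear relations among CM functions.

*Lemma 5:* Let $z_c=e^{i\varphi_c}$, $c\in E$, be finitely many analytic CM functions on a connected real-analytic manifold $Y$, no two of them proportional. Suppose the range of $d\boldsymbol\varphi$ contains $\mathbf 1$ at every point. For $D\subseteq E$, let $y(D)$ be the generic rank of $(d\varphi_c)_{c\in D}$. Let $\mathcal R$ be the space of $\boldsymbol\lambda\in\mathbb C^E$ with $\sum_c\lambda_cz_c\equiv0$. Then

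$$2\dim\mathcal R\ \le\ |E|-y(E)+2\max_{D\subseteq E}\big(|D|-2y(D)\big). \tag{11}$$

*Proof: Step 1 (real relations).* Let $\mathcal R_D$ consist of the relations supported on $D$, and put

$$\mathcal T_D(x)=\{\mathbf t\in\mathbb R^D:\ (t_c/z_c(x))_{c\in D}\in\mathcal R_D\}.$$

Choose a point $x$ near which all the ranks $y(D)$ are attained and all $\dim\mathcal T_D$ are constant. Normalize $\boldsymbol\varphi(x)=\mathbf 0$, and write $\mathcal T_D=\mathcal T_D(x)$.

The map $\boldsymbol\lambda\mapsto\operatorname{Im}\boldsymbol\lambda$ on $\mathcal R_D$ has kernel $\mathcal T_D$. Differentiating a relation at $x$ shows that its image is orthogonal to the range of $(d\varphi_c)_{c\in D}$. Hence

$$2\dim\mathcal R_D\le\dim\mathcal T_D+|D|-y(D). \tag{12}$$

If $\mathcal T_E=0$, we are done. Otherwise let $E_0$ be the union of the supports of its elements, and choose $\mathbf t\in\mathcal T_E$ with support $E_0$. It suffices to show that

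$$\dim\mathcal T_E\le2\big(|E_0|-2y(E_0)\big). \tag{13}$$

*Step 2 (blocks).* Let $\mathcal C\subseteq\mathbb R^{E_0}$ be the range of $(d\varphi_c)_{c\in E_0}$ at $x$. Every $\mathbf t'\in\mathcal T_E$ satisfies $\sum_ct'_c\cos\varphi_c\equiv0$. Taking the Hessian at $x$ gives $\mathbf t'\perp\mathcal C^2$.

Apply Kneser's theorem to $\mathcal C$, and put $\delta_i=|D_i|-2y(D_i)$. The space $\mathcal C_i$ is isotropic for the nondegenerate form $\sum_{c\in D_i}t_c\theta_c^2$, so $\delta_i\ge0$. With $\kappa=\sum_iy(D_i)-y(E_0)\ge0$, we obtain

$$\dim\mathcal T_E\le\sum_i(\delta_i+1),\qquad |E_0|-2y(E_0)=\sum_i\delta_i+2\kappa .$$

Thus (13) follows if at most $2\kappa$ blocks have $\delta_i=0$.

Let $Y_i\subseteq\mathbb R^{D_i}$ be the image of a small neighborhood of $x$ under $(\varphi_c)_{c\in D_i}$. It is a manifold of dimension $y(D_i)$. On it define

$$\Psi_i=\sum_{c\in D_i}t_c\cos\varphi_c .$$

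This function vanishes at the origin, since $\mathbf 1\in\mathcal C_i^2$, and so does its differential. We show that $\Psi_i\not\equiv0$ whenever $\delta_i=0$, and that at most $2\kappa$ of the $\Psi_i$ are nonzero.

*Step 3 (blocks with $\delta_i=0$).* Suppose $\delta_i=0$ and $\Psi_i\equiv0$, and write $D=D_i$. Differentiating along the tangent vector $\mathbf 1$ gives $\sum_{c\in D}t_c\sin\varphi_c\equiv0$. Hence the restriction $\mathbf t_D$ lies in $\mathcal T_D$.

The pairs $(x',\mathbf t')$ with $\mathbf t'\in\mathcal T_D(x')$ form a vector bundle near $x$. Map it to $\mathcal R_D$ by $\lambda_c=t'_c/z_c(x')$. At $(x,\mathbf t_D)$, the differential is $d\mathbf t'-i\,\mathbf t_D*d\boldsymbol\varphi$. Its rank is at least $\dim\mathcal T_D+y(D)$. By (12) and $|D|=2y(D)$, the map is a submersion.

Evaluating each relation at its own point $x'$ gives $\sum_c t'_c=0$. Therefore

$$\sum_{c\in D}\operatorname{sign}(t_c)\,|\lambda_c|=0$$

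on an open subset of $\mathcal R_D$.

Moduli of nonzero, pairwise nonproportional linear forms are linearly independent on any open set. Indeed, on a generic real line they are constant multiples of $\sqrt{(\tau-w_c)(\tau-\bar w_c)}$, with all branch points distinct.

So two coordinates $\lambda_c,\lambda_{c'}$ are proportional on $\mathcal R_D$. Then $z_c/z_{c'}$ has constant argument near $x$, and is constant on $Y$. This contradicts the hypothesis.

*Step 4 (counting nonzero $\Psi_i$).* The image of a neighborhood of $x$ is a submanifold of $\prod_iY_i$ of codimension $\kappa$. Let $f_1,\dots,f_\kappa$ be local equations for it, with independent differentials.

The function $\Psi=\sum_i\Psi_i$ vanishes on this submanifold, so $\Psi=\sum_jf_jg_j$ for some analytic $g_j$. Since $d\Psi(\mathbf 0)=0$, every $g_j$ vanishes at the origin.

Complexify the local coordinates. The common zero set of the $f_j$ and $g_j$ has codimension at most $2\kappa$ at the origin, and $d\Psi$ vanishes on it. But the critical set of $\Psi$ is the product of the critical sets of the $\Psi_i$. Each nonzero $\Psi_i$ contributes at least one to its codimension. So at most $2\kappa$ of them are nonzero. □

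*Proof of Lemma 1:* Let $\dim Y(\mathbf B')=F-e$ with $e\ge0$. This set is invariant under a common phase rotation. In its slice $a_1=1$, choose an analytic cell of top dimension and an analytic selection $\mathbf a'$ with $\mathbf B\mathbf a=\mathbf B'\mathbf a'$. Rotating both vectors by small angles gives a connected manifold $Y$ of pairs $(\mathbf a,\mathbf a')$, of dimension $F-e$.

Group the $2F$ functions $a_f,a'_g$ on $Y$ into classes of proportional functions. Let $E$ be the set of classes, and choose a representative $z_c$ in each. These functions satisfy the hypotheses of Lemma 5. Collecting terms gives

$$\mathbf 0=\mathbf B\mathbf a-\mathbf B'\mathbf a'=\sum_{c\in E}\boldsymbol\beta_cz_c .$$

Let $W$ be the span of the $\boldsymbol\beta_c$, and put $R=\dim W$. Then $R\le\dim\mathcal R$.

Let $F-j$ classes contain some $a_f$, and let $F-j'$ contain some $a'_g$. Let $S$ be the set of $f$ for which $a_f$ is alone in its class, and put $r=r(S)$. Then $\mathrm{Span}(\mathbf B_S)\subseteq W$, and

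$$F-j'+|S|\ \le\ |E|\ \le\ F-j'+|S|+j. \tag{14}$$

The map $\mathbf a$ has rank $F-e$ on $Y$. So does $\mathbf a'$, because $\mathbf B'\mathbf a'=\mathbf B\mathbf a$ and $\mathbf a\in G$. The phase differentials of the two families of classes thus have $e-j$ and $e-j'$ independent linear dependences, respectively. In particular, $j,j'\le e$.

Every class belongs to at least one family, so $|D|\le2y(D)+2e-j-j'$ for every $D\subseteq E$. Substituting this and (14) into (11) yields

$$2R-|S|+j+3j'\le5e. \tag{15}$$

For (i), let $e=0$. Then $j=j'=0$, and $2R\le|S|\le\rho R$. Since $\rho<2$, we get $R=0$ and $S=\emptyset$. Every class therefore consists of one $a_f$ and one $a'_g$, with $a_f\mathbf b_f=a'_g\mathbf b'_g$. This gives $\mathbf B'=\mathbf B\mathbf\Pi\mathbf\Lambda$.

If the second assertion of (i) failed, we could take $\mathbf B'=\mathbf B$ and select $\mathbf a'\ne\mathbf a$ throughout $Y$, with $e=0$. No two columns of $\mathbf B$ are proportional, so the pairing just obtained forces $\mathbf a'=\mathbf a$. This is a contradiction.

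For (ii), fix the partition into classes and the value of $R$. There are finitely many choices. The matrix $\mathbf B'$ is determined by the following real parameters:

- the constant ratios within classes, numbering $2F-|E|\le F+j'-|S|$;
- the subspace $W\supseteq\mathrm{Span}(\mathbf B_S)$, with $2(R-r)(K-R)$ parameters;
- the vectors $\boldsymbol\beta_c\in W$ for the classes containing some $a'_g$, with at most $2RF$ parameters;
- all but one of the columns $\mathbf b'_g$ in each such class, with $2Kj'$ parameters.

The total is at most

$$F+(2rF-|S|)+2(R-r)(F+K-R)+(2K+1)j'.$$

By (2), $2rF-|S|\le N_0(2r-|S|)$. If $R>r$, then $F+K-R\le2F-1\le N_0$. Also $2K+1\le3N_0$. The total is therefore at most $F+N_0(2R-|S|+3j')$, which by (15) is at most $F+5eN_0$. □
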